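# Linear Line Graph Neural Networks Are Universal on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network without activation functions is usually regarded as a learned spectral method. Yet Chen, Li and Bruna found that the linear version of their Line Graph Neural Network (LGNN) comes close to belief propagation on sparse block models. We ask what the activations add to the expressive power of the model on such graphs. For node outputs they add nothing: at every constant average degree $d$, each local function is approximated in mean square by a linear LGNN whose size does not depend on the number of nodes. For edge outputs the same holds if and only if $d\le d_*\approx 6.26$, where $d_*^7e^{-d_*}=720$. Finally, linear LGNNs of polynomial size come arbitrarily close to the information-theoretically optimal overlap in the binary block model, down to the Kesten–Stigum threshold.

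## 1 Introduction

The LGNN of Chen, Li and Bruna (2019) propagates features on the nodes and oriented edges of a graph, using the degree, adjacency, incidence and non-backtracking operators. Its authors also tested a version without activations. On the binary stochastic block model (SBM) it performed almost as well as belief propagation (BP), which they related to its ability to express power iterations.

That explanation suggests a ceiling. A linear LGNN computes weighted homomorphism counts of trees lying within distance two of a single path. BP multiplies information from several deep branches, and no layer of a linear network performs such a product.

We show that, for node outputs on sparse random graphs, there is no ceiling. A linear network can multiply two features by walking into one branch, returning to its starting node, and walking into another. The difficulty is to return to the *same* node. The line graph makes the degrees of a node's neighbors available as a color. These colors turn out to be random enough to make the return possible at every average degree.

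**Summary of main contributions:**

- We identify a partial color refinement that linear LGNNs perform exactly.
- We prove that their node outputs are universal on sparse Erdős–Rényi graphs and symmetric SBMs.
- We find the exact threshold for universality of their edge outputs.
- We show that polynomial size suffices for optimal detection of two communities.

## 2 Problem setup

An *arc* is an oriented edge $(u,v)$. For a node signal $x$ and an arc signal $y$, let
$$(Sx)(u,v)=x(u),\qquad (Ry)(u,v)=y(v,u),\qquad (D_By)(u,v)=(\deg v-1)\,y(u,v).$$
The degree, adjacency and non-backtracking matrices are
$$D=S^\top S,\qquad A=S^\top RS,\qquad B=RSS^\top-R,$$
and the two transposed incidence matrices of the LGNN are $S\pm RS$. The LGNN operators therefore generate the same algebra $\mathcal A$ as $S,S^\top,R,D_B$.

A *linear LGNN* has no activations and no normalization, and its input is the constant node vector $\mathbf 1$. Its outputs are exactly the vectors $X\mathbf 1$ with $X\in\mathcal A$. Three node channels and two edge channels suffice, since the words of $X$ can be evaluated and accumulated one at a time. The *size* of a network is its depth times its number of channels.

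Using degrees as input, as the original model does, affects only isolated nodes. We do not use its clipped power operators. On trees with at least one edge they agree with elements of $\mathcal A$, so our negative result also covers them.

Erdős–Rényi graphs and symmetric SBMs of average degree $d$ converge locally to the Poisson($d$) Galton–Watson tree $(T,o)$. Let $\mathcal H_V$ be the space of square-integrable functions of the isomorphism class of $(T,o)$. Let $\mathcal H_E$ be its analogue for arcs, with $\|f\|^2=\mathbb E\sum_{v\sim o}f(T,o,v)^2$.

## 3 Related works

Universality theorems for GNNs on large random or sparse graphs use nonlinear networks (Keriven et al., 2021; Amran et al., 2026). For linear networks, Wang and Zhang (2022) prove universality on a single graph with simple spectrum and an input containing every frequency. O'Rourke and Touri (2016) show that the vectors $A^k\mathbf 1$ span $\mathbb R^n$ for almost all dense graphs. In these linear results the coefficients depend on the graph and the depth grows with $n$. Theorem 5.1 gives one network for the whole distribution and all large $n$.

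The algebra generated by $A$ and $D$ is the closest earlier object. McKay (1977) proved that it determines finite trees, and our treatment of pendant trees is a version of that result. Lu and Li (2026) compare the module it generates from $\mathbf 1$ with color refinement. Lu (2026) studies its integer lattice and shows, for dense random graphs, that orthogonal intertwiners are permutations. Appendix A.4 contains a step of the same kind. Černý (2025) characterizes colored walk counts by homomorphisms from generalized caterpillars. We know of no earlier density theorem for linear networks at constant average degree.

The optimal overlap of the binary SBM was determined by Mossel, Neeman and Sly (2016) and Yu and Polyanskiy (2024). Hopkins et al. (2026) attain it by running BP from a non-backtracking eigenvector, and theirs is the algorithm we simulate. We also borrow graph folding (Stallings, 1983), ball growing (Awerbuch, 1985), and the classical representation of branching programs by matrix products.

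## 4 Color refinement inside a linear LGNN

Define arc colors $\psi_t$ and node colors $\phi_t$ by
$$\psi_0(u,v)=(\deg u,\deg v),\qquad \phi_t(u)=\{\!\{\psi_t(u,v):v\sim u\}\!\},$$
$$\psi_{t+1}(u,v)=\big(\psi_t(u,v),\psi_t(v,u),z\big).$$
Here $z=\phi_t(u)$ if $\psi_t(u,v)$ occurs exactly once in the multiset $\phi_t(u)$, and $z=*$ otherwise. Thus an arc learns the color of its source only when it differs from the other arcs leaving that source.

Let $Q_\alpha$ and $P_\beta$ be the diagonal indicators of an arc color $\alpha$ and a node color $\beta$. Let $n_\alpha(u)$ count the arcs of color $\alpha$ leaving $u$. Then
$$S^\top Q_\alpha S=\operatorname{diag}(n_\alpha).\tag{1}$$
If $h$ vanishes wherever $n_\alpha\ge2$, then
$$Q_\alpha S\operatorname{diag}(h)S^\top Q_\alpha=Q_\alpha\operatorname{diag}(Sh).\tag{2}$$

By induction, every color indicator is built from the generators by finitely many sums, products, and functions of diagonal matrices with entries in $\{0,\dots,\max\deg\}$. On graphs with at most $n$ nodes these functions are polynomials of degree at most $n$. Each fixed color indicator is therefore applied by a linear LGNN of size polynomial in $n$.

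## 5 Universality of linear LGNNs

Let $p_j=e^{-d}d^j/j!$. The function $d\mapsto d\max_jp_j$ is increasing. It equals $1$ at the root $d_*\approx6.26$ of $d^7e^{-d}=720$ in $(6,7)$.

**Theorem 5.1.** *Let $d>0$.*

*(a) The node outputs of linear LGNNs are dense in $\mathcal H_V$.*

*(b) Their edge outputs are dense in $\mathcal H_E$ if and only if $d\le d_*$.*

**Corollary 5.2.** *Let $G_n$ be an Erdős–Rényi graph or a symmetric SBM with fixed parameters and average degree $d$. Let $f$ be a function of a node's ball of fixed radius, bounded by a polynomial in the size of that ball. For example, $f$ may be an unnormalized ReLU LGNN. For every $\varepsilon>0$ there is a linear LGNN $\Phi$, independent of $n$, with*
$$\limsup_{n\to\infty}\ \tfrac1n\,\mathbb E\|\Phi(G_n)-f(G_n)\|^2\le\varepsilon .$$

The corollary follows from (a) by local convergence, since ball sizes have bounded moments of all orders.

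The proof, in Appendix A, has two regimes. For $d\le d_*$, the refinement of Section 4 determines the tree as seen from any node of its core. For $d>d_*$, the nodes of some fixed degree percolate and carry flows that are orthogonal to every edge output. In that regime we fold the tree along equal colors and show that the resulting classes are finite. The algebra then acts as a full matrix algebra on each class, which suffices for node outputs.

## 6 Optimal community detection

Let the labels $\sigma_v\in\{\pm1\}$ be independent and uniform. Edges have probability $a/n$ within communities and $b/n$ across them, where $a,b>0$. The overlap of an estimate $\hat\sigma$ is $|\langle\sigma,\hat\sigma\rangle|/n$. Let $\mathsf{OPT}$ be the limit of the best expected overlap among all estimators. It is zero unless $(a-b)^2>2(a+b)$.

We read network outputs as soft labels: each output is clipped to $[-1,1]$, and $\hat\sigma_v$ is drawn with that mean.

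**Theorem 6.1.** *Suppose $(a-b)^2>2(a+b)$. For every $\varepsilon>0$ there are a constant $K$ and linear LGNNs $\Phi_n$ of size $O(n^K)$ with expected overlap at least $\mathsf{OPT}-\varepsilon-o(1)$.*

This does not follow from Corollary 5.2, since local functions cannot detect symmetric communities. In Appendix B we start from a pendant tree that occurs only once in the graph. The operators behind Theorem 5.1 move the indicator of its attachment point through the giant component. The network can then address individual nodes, read eigenvector entries there, and write back the result of BP.

## 7 Conclusions

On sparse random graphs, removing the activations from an LGNN costs no expressive power at the nodes. It costs some at the edges exactly when $d>d_*$.

These results concern representation and not training. Theorem 5.1 gives no rate in $\varepsilon$. In Theorem 6.1 the exponent is not explicit and the weights depend on $a,b,n$. It remains open how much size the activations save, and whether $\{I,D,A\}$ is already universal without the line graph.

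## References

- D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.
- O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs. arXiv:2602.08785, 2026.
- B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.
- B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Struct. Algorithms*, 2007.
- C. Bordenave, M. Lelarge, L. Massoulié. Nonbacktracking spectrum of random graphs. *Ann. Probab.*, 2018.
- M. Černý. Caterpillar GNN. arXiv:2506.06784, 2025.
- Z. Chen, L. Li, J. Bruna. Supervised community detection with line graph neural networks. *ICLR*, 2019.
- S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.
- N. Keriven, A. Bietti, S. Vaiter. On the universality of graph neural networks on large random graphs. *NeurIPS*, 2021.
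- Z. Lu. Integral saturation of adjacency-degree lattices. arXiv:2611.01838, 2026.
- Z. Lu, P. Li. Adjacency-degree algebras and spectral determination of graphs. arXiv:2607.21494, 2026.
- R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge, 2016.
- B. McKay. On the spectral characterisation of trees. *Ars Combin.*, 1977.
- E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.
- S. O'Rourke, B. Touri. On a conjecture of Godsil concerning controllable random graphs. *SIAM J. Control Optim.*, 2016.
- J. Stallings. Topology of finite graphs. *Invent. Math.*, 1983.
- X. Wang, M. Zhang. How powerful are spectral graph neural networks. *ICML*, 2022.
- Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 2024.

## A Proof of Theorem 5.1

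We use the following standard facts (Aldous and Lyons, 2007; Lyons and Peres, 2016). The tree $T$ satisfies the mass transport principle. Hence transposes are adjoints on $\mathcal H_V\oplus\mathcal H_E$, and an almost sure property of the root holds at all nodes. Conditioned on being infinite, $T$ almost surely contains a bi-infinite path, and events invariant under rerooting have probability $0$ or $1$. Supercritical Galton–Watson trees are almost surely transient when infinite.

### A.1 Multipliers and limbs

Let $\mathcal K$ be the closure of $\mathcal A\mathbf 1$. Let $\mathcal N$ be the algebra of bounded operators commuting with the orthogonal projection onto $\mathcal K$. A bounded function is a *multiplier* if multiplication by it belongs to $\mathcal N$. Multipliers lie in $\mathcal K$, because $\mathbf 1,S\mathbf 1\in\mathcal K$.

Multipliers form an algebra closed under bounded pointwise limits. By the monotone class and Lusin separation theorems, a bounded Borel function that is determined almost everywhere by countably many multipliers is again a multiplier.

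Outputs have all moments, and polynomials are dense in $L^4$ of the Poisson law. So bounded functions of $D$ and of $D_B$ are multipliers. Also $R\in\mathcal N$, so bounded functions of the degree of an arc's source are multipliers. It follows that $S1_{D\le k}$ and its adjoint preserve $\mathcal K$, and thus belong to $\mathcal N$. Since a color fixes the relevant degrees, (1) and (2) show that all color indicators are multipliers.

Write $\psi=(\psi_t)_t$ and $\phi=(\phi_t)_t$. An arc is *simple* if no other arc with the same source has the same color $\psi$. By local finiteness:

- $\phi(u)$ determines the multiset of colors $\psi(u,\cdot)$;
- $\psi(u,v)$ determines $\psi(v,u)$ and whether $(u,v)$ is simple;
- if $(u,v)$ is simple, then $\psi(u,v)$ determines $\phi(u)$.

Let $T(u|v)$ be the component of $u$, rooted at $u$, after deleting the edge $uv$. The arc $(u,v)$ is *inward* if $T(u|v)$ is finite and its height is at most that of $T(v|u)$. We then call $T(u|v)$ its *limb*. Comparing heights shows that at most one inward arc leaves each node. The *core* consists of the edges with two infinite sides. It is empty or a tree without leaves.

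**Lemma A.1.** *Inward arcs are simple. Any arc, in any tree, with the color of an inward arc is inward and has an isomorphic limb.*

*Proof.* Induct on the height $h$ of $T(u|v)$. For each neighbor $x\ne v$ of $u$, the arc $(x,u)$ is inward with height less than $h$. If $\psi(u,x)=\psi(u,v)$, then $T(v|u)\cong T(x|u)$ has height less than $h$, which is impossible. So $(u,v)$ is simple.

If $\psi(u',v')=\psi(u,v)$, then $\phi(u')=\phi(u)$. Matching the remaining arcs gives $T(u'|v')\cong T(u|v)$. If $(u',v')$ were not inward, its reverse would be inward with height less than $h$. The same would then hold for $(v,u)$, a contradiction. ∎

In particular, colors determine membership in the core. The indicator $Q_\tau$ of inward arcs with limb $\tau$ is a multiplier.

**Lemma A.2.** *If $\mathcal K$ contains all bounded functions supported on core nodes, then it contains $\mathcal H_V$.*

*Proof.* A *center* is a node all of whose incoming arcs are inward. Its color determines the rooted tree, so bounded functions on centers are multipliers.

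Almost surely, following inward arcs from any node leads to the core or to a center. Induct on the number $j$ of steps needed. Let $F$ be bounded and supported on nodes with a given $j\ge1$, a given limb $\tau$, and a parent of given degree. The children of a node $v$ with limb $\tau$ are exchanged by automorphisms, so $F$ has a common value $f(v)$ on them. Put $f(v)=0$ if there are none. Then $f\in\mathcal K$ by induction, and $F=S^\top Q_\tau RSf\in\mathcal K$. These functions span a dense subspace. ∎

### A.2 Color coincidences along paths

Let $\rho$ be the largest atom in the law of the multiset of degrees of the root's neighbors, and let $\kappa=d^2\rho$.

**Lemma A.3.** *Fix an index $i$ and a partition of $\{0,\dots,L\}$ into $L+1-k$ blocks. The expected number of paths $v_0,\dots,v_L$ with $v_i=o$ and $\phi_0$ constant on each block is at most $d^L\rho^k$. Moreover, $\kappa\le4/e^2$ for $d\le d_*$, and $\kappa<1/8$ for $d>d_*$.*

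*Proof.* By the Mecke formula, the expectation is $d^L$ times the probability of the event for a fixed path with an independent copy of $T$ rooted at each node. The multisets of degrees of off-path neighbors are independent, with atoms at most $\rho$.

Condition on these multisets at one representative of each block. On the event, this determines all degrees along the path. It therefore determines the colors of the representatives, and then the remaining $k$ multisets. This proves the first claim.

The numbers of neighbors of $o$ with degree $j+1$ are independent Poisson($dp_j$) variables. The largest atom of Poisson($\lambda$) is nonincreasing in $\lambda$ and equals $e^{-\lambda}$ for $\lambda\le1$. Hence
$$\rho\le\exp\Big(-\sum_j\min(1,dp_j)\Big).$$
For $d\le d_*$ this gives $\kappa\le d^2e^{-d}\le4/e^2$.

For $d>d_*$, put $m=\lfloor d\rfloor\ge6$. Then $\min(1,dp_j)\ge p_j/p_m$, and Stirling's bound gives $p_m\le(2\pi m)^{-1/2}$. So $\kappa\le(m+1)^2e^{-\sqrt{2\pi m}}$. This decreases for $m\ge6$ and is below $0.11$ at $m=6$. ∎

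### A.3 The case $d\le d_*$

**Lemma A.4.** *Almost surely every core arc is simple.*

*Proof.* First, every edge is simple in at least one direction. Otherwise we could extend it indefinitely by edges with the same pair of colors, obtaining an infinite path whose degrees alternate between some $k$ and $k'$. Such paths form a nondegenerate branching process with two-step mean
$$(k-1)p_{k'-1}\,(k'-1)p_{k-1}=d^2p_{k-2}p_{k'-2}\le1,$$
which dies out.

Suppose two core arcs $(o,u_1)$ and $(o,u_1')$ have the same color, and put $u_0=u_0'=o$. We extend them to core rays with matching arc colors. At step $i\ge1$ there are two cases.

1. The arc $(u_i,u_{i-1})$ is simple. Then $\phi(u_i)=\phi(u_i')$. Continue along any other core arc at $u_i$ and a matching arc at $u_i'$, without backtracking.
2. It is not simple. On each ray, continue along another arc of color $\psi(u_i,u_{i-1})$. The reverses of the new arcs have the color of $(u_{i-1},u_i)$, which is simple. So $\phi(u_{i+1})=\phi(u'_{i+1})=\phi(u_{i-1})$, and step $i+1$ falls under case 1.

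The steps thus split into groups of length one, each forcing one coincidence, and groups of length two, each forcing two. A sequence of groups of total length $\ell$ gives a path of length $2\ell$ with $\ell$ coincidences. By Lemma A.3 it occurs with probability at most $\kappa^\ell$. Summing over sequences of $k$ groups gives $(\kappa+\kappa^2)^k\le0.84^k$, which tends to zero. ∎

Core arcs of equal color now have endpoints of equal color. Matching arcs outward, with Lemma A.1 for the limbs, shows that the color of a core node or core arc determines the tree rooted there. All bounded functions on the core are therefore multipliers, and Lemma A.2 gives (a).

A bounded function on inward arcs with limb $\tau$ has the form $Q_\tau Sf$, and $R$ handles the reversed arcs. This gives density in $\mathcal H_E$.

### A.4 Nodes in the case $d>d_*$

Give each core node a *letter*, consisting of $\phi_0$ and its multiset of limbs. Let $P_\gamma$ be the indicator of core nodes with letter $\gamma$. The *monomials* $P_{\gamma_0}AP_{\gamma_1}\cdots AP_{\gamma_k}$ belong to $\mathcal N$.

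Reduce words by the rule $\gamma\gamma'\gamma\to\gamma$. Overlapping reductions lead to the same word, so reduced forms are unique. They form a groupoid under concatenation at a shared letter, with reversal as inverse. The *grade* of a monomial is its reduced word, and one-letter grades are called trivial.

For core nodes $u,v$, let $\omega(u,v)$ be the reduced word of any core walk from $u$ to $v$. Write $u\equiv v$ if it is trivial. Then $u\equiv u'$ if and only if $\omega(u,v)=\omega(u',v)$. A monomial of grade $\omega$ is supported on the pairs with $\omega(u,v)=\omega$. Call a core node *solitary* if its class is a singleton.

**Lemma A.5.** *Almost surely all classes are finite, and both sides of every core edge contain solitary nodes.*

*Proof.* Suppose $o\equiv v\neq o$. The lengths of the reduced prefixes along the path from $o$ to $v$ trace a Dyck path, of some length $2k$. Each down step repeats the letter at an earlier position specified by the Dyck path. There are at most $4^{k-1}$ Dyck paths of length $2k$. By Lemma A.3, the expected number of such $v$ is at most
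$$\sum_{k\ge1}4^{k-1}8^{-k}=\tfrac14 .$$
So classes are finite.

The survival probability exceeds $1/2$, so the number of infinite branches at $o$ is Poisson with mean at least $3$. Thus $o$ lies in the core with probability at least $1-4e^{-3}>1/4$. Solitary nodes therefore exist with positive probability, and hence almost surely when $T$ is infinite.

Let every node send unit mass to the nearest node in the convex hull of the solitary nodes. An infinite branch without solitary nodes would send infinite mass to one node, contradicting mass transport. ∎

**Lemma A.6.** *Almost surely, for all core nodes $u,v$, some integer combination $X$ of monomials of grade $\omega(u,v)$ satisfies $Xe_v=e_u$, where $e_v$ is the indicator of $v$.*

*Proof.* The indicator matrix of pairs at distance $k$ in a tree is an integer polynomial in its adjacency and degree matrices, by the non-backtracking recurrence. Apply this to the core, where letters determine degrees. Expand column $v$ into finitely many monomials and keep those of one grade. This maps $e_v$ to the indicator of
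$$C_{v,k}=\{w\in C:\operatorname{dist}(w,v)=k\},$$
for any class $C$ and any $k$.

In particular, we can reach $e_{v'}$ for every solitary $v'$, and from there the indicator of every $C_{v',k}$. It remains to show that these indicators generate $\mathbb Z^C$.

Let $C'$ be the set of $w\in C$ for which $e_w$ is not generated, and suppose it is nonempty. Choose a leaf $w$ of its convex hull, or its only point. Some core edge at $w$ leads away from the hull, toward a solitary node $v'$. Then $w$ is the unique point of $C'$ nearest to $v'$. The indicator of $C_{v',\operatorname{dist}(w,v')}$ is thus $e_w$ plus generated vectors, a contradiction. ∎

**Lemma A.7.** *Every bounded function supported on solitary nodes is a multiplier.*

*Proof.* Operators of trivial grade are block diagonal over the classes. Take $u,u'$ in a class $C$, a solitary node $v$, and operators with $Xe_v=e_u$ and $X'e_v=e_{u'}$ from Lemma A.6. By its grade, $X'^\top$ maps $\mathbb R^C$ into $\mathbb Re_v$. Hence $XX'^\top$ acts on $\mathbb R^C$ as $e_ue_{u'}^\top$.

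Off-diagonal matrix units are commutators of matrix units, while commutators vanish on singleton blocks. So the common kernel in $\mathcal H_V$ of all commutators of trivial-grade monomials consists exactly of the functions vanishing on non-solitary core nodes. The projection onto $\mathcal K$ preserves this kernel. The indicator of solitary nodes is therefore a multiplier.

For each monomial $Y$, the function $v\mapsto Y(v,v)$, restricted to solitary nodes, is then a multiplier. Indeed, it vanishes unless the grade is trivial, in which case $Y$ acts on solitary nodes by that scalar. We claim that these countably many functions determine $(T,v)$.

They determine all inner products $\langle Xe_v,X'e_v\rangle$ for monomials $X,X'$. By Lemma A.6, the vectors $Xe_v$ generate the lattice of finitely supported integer functions on the core. If $(T',v')$ has the same data, then $Xe_v\mapsto Xe_{v'}$ defines an isometry between the two lattices that commutes with every monomial. It maps each basis vector to a basis vector up to sign, since these are the lattice vectors of norm one. The resulting bijection of cores preserves the root, the letters and adjacency. Letters record the limbs, so $(T,v)\cong(T',v')$. ∎

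Now let $g\in\mathcal H_V$ be orthogonal to $\mathcal K$. For each monomial $X$, the function $X^\top g$ is also orthogonal to $\mathcal K$, so it vanishes at solitary nodes. For a core node $u$ and a solitary node $v$, Lemma A.6 gives $g(u)=(X^\top g)(v)=0$ for a suitable combination $X$. Thus $\mathcal K$ contains all functions supported on the core, and Lemma A.2 gives (a).

### A.5 Edges in the case $d>d_*$

Put $k=\lfloor d\rfloor+2$. The clusters of nodes of degree $k$ branch with mean $(k-1)p_{k-1}=dp_{k-2}>1$.

Given such a cluster $W$, the degrees of its outside neighbors are independent, with law $1+\text{Poisson}(d)$ conditioned to differ from $k$. Choose two bounded, centered, orthonormal functions for this law. Let $\xi_u$ and $\eta_u$ be their sums over the outside neighbors of $u$, and put
$$h(u,v)=\xi_u\eta_v-\eta_u\xi_v .$$
Given $W$, the values of $h$ on distinct edges are uniformly bounded, centered and uncorrelated.

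Let $\Pi_W$ be the orthogonal projection onto the antisymmetric $\ell^2$ arc signals $y$ on $W$ with $S^\top y=0$. The series
$$g(e)=\sum_{e'}\Pi_W(e,e')h(e')$$
converges in $L^2$. Extended by zero outside the clusters, it defines $g\in\mathcal H_E$ with
$$Rg=-g,\qquad D_Bg=(k-1)g,\qquad S^\top g=0.$$
Every edge output is a linear combination of terms $w(R,D_B)Sx$ with $w$ a word, so $g$ is orthogonal to all edge outputs.

With positive probability, both sides of the root arc $e$ in $W$ are transient and both its endpoints have outside neighbors. A flow of finite energy then passes through $e$, so $\Pi_W(e,e)>0$. Also $h(e)$ has positive conditional variance. Hence $g\ne0$, which completes the proof of Theorem 5.1. ∎

## B Proof of Theorem 6.1

### B.1 Results used

Put $d=(a+b)/2$ and $\theta=(a-b)/(a+b)$, so that $d\theta^2>1$. Let $s$ be the survival probability of $T$. The labeled graph converges locally to $T$ with broadcast labels, and its giant component $H$ has $(s+o(1))n$ nodes with high probability (w.h.p.). We also use the following results.

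**(F1)** (Bollobás et al., 2007, §3.2.) For every $\eta>0$ there is $\delta>0$ such that, w.h.p., deleting any $\delta n$ edges leaves a component with at least $(s-\eta)n$ nodes.

**(F2)** (Bordenave et al., 2018, Theorem 4.) W.h.p. $B$ has simple eigenvalues $d+o(1)$ and $\lambda=d\theta+o(1)$, and all others have modulus at most $\sqrt d+o(1)$.

Let $y$ be a unit eigenvector for $\lambda$, of either sign, and put $z=\sqrt{2|E|}\,y$.

**(F3)** (Hopkins et al., 2026, Lemmas 2.4 and 4.3.) Let $W_\ell(u,v)$ be the sum of $\sigma$ over the endpoints of non-backtracking walks of length $\ell+1$ starting with $(u,v)$. For every $\delta>0$ and all large fixed $\ell$, w.h.p. $|\cos(W_\ell,y)|\ge1-\delta$.

**(F4)** (Hopkins et al., 2026, Algorithm 1 and Theorem 4.2.) For every $\varepsilon>0$ there are constants $t,\beta,\gamma$ such that the following rule has expected overlap at least $\mathsf{OPT}-\varepsilon-o(1)$. Draw independent arc signs with means $\tanh(\beta z_e)$, initialize BP with these signs scaled by $\gamma$, run $t$ rounds, and output the signs of the beliefs.

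Let $F_v\in[-1,1]$ be the expected output of this rule at $v$, given $G$. It is a function of the ball of radius $t+1$, continuous in the values of $z$ there. Outputs at distant nodes are conditionally independent, so
$$\mathbb E|\langle\sigma,F\rangle|/n\ge\mathsf{OPT}-\varepsilon-o(1).\tag{3}$$

Call an operator *efficient* if a linear LGNN applies it with size $\operatorname{poly}(n)$ and weights of magnitude at most $e^{\operatorname{poly}(n)}$.

### B.2 Naming the nodes

A *step* is an operator $S^\top RQ_\alpha S$, or an integer combination of products $P_{\beta_0}A\cdots AP_{\beta_k}$, with colors from finite stages of the refinement. There are countably many steps. Each is efficient, has integer entries and bounded norm, and depends only on balls of bounded radius.

Almost surely, every inward or core arc $(v,u)$ of $T$ is *crossed* by a step, meaning that $Xe_v=e_u$. For a simple arc take $\alpha=\psi_j(v,u)$ with $j$ large. For the other arcs use Lemma A.6. On the finite ball involved, $\phi_j$ and $\phi$ induce the same partition for large $j$, so letters can be replaced by finite unions of stage-$j$ colors.

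In a finite graph, a limb will mean a tree attached by a single edge within a component that contains a cycle.

**Lemma B.1.** *For every $\eta>0$ there are a constant $r$ and a finite set $\mathcal L$ of steps such that, w.h.p., some connected set $M$ of at least $(s-\eta)n$ nodes has the following property. If $u,v\in M$ and $u$ lies in no limb of size at most $r$, then a product of $O(\log n)$ steps from $\mathcal L$ maps $e_v$ to $e_u$.*

*Proof.* Fix a small $\delta$. By local convergence we can choose $\mathcal L$ and $r$ so that, w.h.p., all but $\delta n$ edges are of one of two kinds. Either the edge is crossed in both directions, or it cuts off a tree of size at most $r$ and is crossed away from that tree. Delete the other edges.

Now repeatedly grow a ball until the number of edges leaving it is at most $\delta$ times one plus the number inside it, and cut it off. The radii are $O(\delta^{-1}\log n)$, and $O(\delta n)$ edges are cut in total. By (F1), one piece $M$ has the required size. A shortest path in $M$ from $v$ to $u$ never enters a limb of size at most $r$ from outside, so each of its arcs is crossed. ∎

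Call limbs of size at most $r$ *small*. To use Lemma B.1 we need one basis vector to start from. Let $m=\Theta(\log n)$ be the least integer with
$$\mu:=n(de^{-d})^m\le1/\log n .$$
A *tag* is a limb $I$ with $m$ nodes attached to a node $v$ of degree two.

**Lemma B.2.** *With probability $1-O(\eta)-o(1)$, some tag $(I,v)$ is the only tag of its rooted isomorphism type and has $v$ in the set $M$ of the graph $G-I$.*

*Proof.* We may discard the event $|\sum_u\sigma_u|>n^{2/3}$, whose probability is smaller than any power of $n$. Fix a rooted tree on an $m$-set $I$ and a node $v\notin I$. Condition on $G-I$ and its labels. The probability that the edges meeting $I$ are exactly this tree and an edge from its root to $v$ is, uniformly,
$$(1+o(1))(d/n)^me^{-dm}.$$
The number of leaves of $G-I$ in components with a cycle is $(q+o(1))n$ w.h.p., where $q=sde^{-d}$. So the number $N$ of tags satisfies
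$$\mathbb EN\sim q\mu\,m^{m-1}/m!\longrightarrow\infty .$$
Distinct tags are disjoint, including their attachment nodes. The same computation for pairs gives $\mathbb EN(N-1)\le(1+o(1))(\mathbb EN)^2$. Hence $N\ge\mathbb EN/2$ w.h.p.

The expected number of limbs of a given type with $m$ nodes in $G-I$ is at most $(1+o(1))\mu=o(1)$. By Lemma B.1, w.h.p. at most $(\eta+o(1))n$ eligible leaves of $G-I$ lie outside $M$. So the expected number of tags violating the conclusion is at most $(\eta/q+o(1))\mathbb EN$. Markov's inequality finishes the proof. ∎

On $H$, the indicator $Q_\tau$ is efficient whenever $|\tau|=O(\log n)$. To see this, suppose the root of $\tau$ has $k$ children, with distinct types $\tau_j$ of multiplicities $m_j$. Put $\bar Q_j=RQ_{\tau_j}R$ and $Q'=I-\sum_j\bar Q_j$. Every node of $H$ has an arc that does not lead into a limb, so
$$Q_\tau=Q'S\Big[1_{D=k+1}\prod_j\binom{S^\top\bar Q_jS}{m_j}\Big]S^\top Q' .$$
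This uses $Q_{\tau_j}$ at most $3m_j$ times, so the full formula has size $3^{|\tau|}\operatorname{poly}(n)$.

Let $H_\tau$ be $H$ with all tags of type $\tau$ removed, and let $\tau^+$ be $\tau$ with a new root above the old one. On signals supported in $H_\tau$, the four generators of that graph act as
$$(I-RQ_\tau1_{D_B=1}R)S,\qquad S^\top,\qquad R,\qquad D_B-RQ_{\tau^+}R .$$
So the steps of $H_\tau$ are efficient on $H$.

A *candidate* is obtained by applying a product of $O(\log n)$ steps from $\mathcal L$, evaluated in $H_\tau$, to $S^\top Q_{\tau^+}S\mathbf 1$. This starting vector is the indicator of the attachment nodes of tags of type $\tau$. There are at most $4^m$ types, so there are polynomially many candidates. Each is an efficiently computed integer vector of polynomial norm.

A candidate $x$ equals some $e_u$ exactly when $\|x\|^2=\langle x,\mathbf 1\rangle=1$. In that case, call $u$ an *anchor* if it lies in no small limb. A node is *known* if it is an anchor or lies in a small limb attached to one.

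On the event of Lemma B.2, every node of $M$ is known, except possibly those in one small limb of $G-I$ containing $v$. Thus all but $(\eta+o(1))n$ nodes of $H$ are known.

### B.3 Simulating computations with small memory

A *probe* is a number $\langle\mathbf 1,Y\mathbf 1\rangle/|V(H)|$, evaluated on $H$, with $Y$ efficient. Normalized inner products of efficient outputs are probes.

**Lemma B.3.** *Fix polynomially many efficient operators $X_i$ and polynomially many probes, the probes being polynomially bounded w.h.p. Suppose a nonuniform procedure with $O(\log n)$ bits of memory computes coefficients $c_i\in[-1,1]$ from approximations of the probes within $n^{-10}$. Then a linear LGNN of polynomial size outputs $\sum_ic_iX_i\mathbf 1+o(1)$, uniformly on $H$ and w.h.p., for some such approximations.*

*Proof.* Round a probe $q$ to $n^{-10}\lfloor n^{10}q+\zeta\rfloor$. Averaging over $\zeta\in[0,1]$ gives a deterministic $\zeta$ for which, w.h.p., all probes are at inverse-polynomial distance from the jumps. On the remaining range, Bernstein polynomials of degree $\operatorname{poly}(n,N)$ approximate the indicator of each rounded value within $e^{-N}$, by Hoeffding's inequality.

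Let $\Pi$ be the averaging projection on $H$. For a polynomial $g$ we have $g(\Pi Y\Pi)\mathbf 1=g(q)\mathbf 1$, where $q$ is the probe of $Y$. The procedure has polynomially many states and time steps. Give each state a channel, holding $\mathbf 1$ when the procedure is in that state and $0$ otherwise. Implement the transitions with the approximate indicators. Finally, apply $c_iX_i$ to the terminal channels of the computation of $c_i$, and add the results. A polynomial $N$ makes the total error $o(1)$.

It remains to replace $\Pi$ by $(I-(D-A)/2n)^{N'}$. A connected graph on at most $n$ nodes has Laplacian gap at least $n^{-2}$, so this costs at most $e^{-N'/2n^3}$ in norm. The network constructed above amplifies such errors by at most $e^{\operatorname{poly}(n)}$. A polynomial $N'$ therefore suffices. ∎

### B.4 Reading the eigenvector and writing the estimate

Put $c=\langle Ry,y\rangle$. On the broadcast tree, $Z_\ell=(d\theta)^{-\ell}W_\ell(u,v)$ has mean $\sigma_v$ given $\sigma_v$, and
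$$\mathbb EZ_\ell^2=1+\mathbb EZ_{\ell-1}^2/(d\theta^2).$$
The product of its values on two opposite arcs has mean $\theta$. By (F3) and local convergence, in probability,
$$c\to c_0:=\theta\big(1-1/(d\theta^2)\big)\ne0 .$$

Since $B^\top=RBR$, the spectral projector for $\lambda$ is $y(Ry)^\top/c$. By (F2), w.h.p. the spectrum lies in three fixed disjoint closed disks centered at $0$, $d\theta$ and $d$, at constant distance from their boundaries. On those boundaries, Cramer's rule bounds the resolvent by $e^{O(n^2\log n)}$.

By the Bernstein–Walsh theorem, a real polynomial $p$ of degree $n^3$ approximates the indicator of the second disk within $e^{-\Omega(n^3)}$ on the three disks. Cauchy's formula gives
$$\|p(B)R-yy^\top/c\|\le e^{-n}.$$
With $\xi=S^\top z$, the probe obtained from $\langle e_u,S^\top p(B)RSe_v\rangle$ is therefore $\xi_u\xi_v/(2c|E||V(H)|)$, up to an exponentially small error. The corresponding probes for arbitrary pairs of candidates are polynomially bounded.

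We now describe the procedure to which Lemma B.3 is applied.

1. *Read the graph.* Since $|V(H)|=(s+o(1))n$, probes reveal integer inner products exactly up to any fixed bound, and show when the bound is exceeded. The procedure can thus recognize anchors and test them for equality and adjacency. It can also read their degrees and small limbs up to that bound.

2. *Read $z$.* Multiplying the eigenvector probes by $c_0sdn^2$ gives $(1+o(1))\xi_u\xi_v+O(n^{-8})$, with a factor common to all anchors. Choose the anchor $u_0$ with the largest diagonal estimate. If that estimate is below $1/n$, estimate $\xi$ by zero. Otherwise divide the estimates for $(u,u_0)$ by its square root. Up to one global sign, this gives $\xi_u+o(1)(1+|\xi_u|)$ at all anchors. The eigenvalue equation gives
$$z(u,v)=\frac{\lambda\xi_v-\xi_u}{\lambda^2-1}.$$
As $z$ vanishes on arcs leading into limbs, $\xi_{\rm child}=\xi_{\rm parent}/\lambda$ there. Use these formulas with $d\theta$ in place of $\lambda$.

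3. *Write $F$.* Take the first candidate representing each anchor, and apply the operators $S^\top Q_\tau RS$ along each nested sequence of small limb types, including the empty one. The nonzero results are indicators of sets that partition the known nodes. Each set is an orbit of automorphisms of the limbs, so $F$ is constant on it. For each set, try to reconstruct the ball of radius $t+2$ around one of its nodes, with at most $L$ nodes. On success, take as coefficient the value of $F$ at the estimated $z$. Otherwise take zero.

The procedure stores a bounded number of indices and rounded probes, so it uses $O(\log n)$ bits. By uniform continuity, the network outputs $F_v+o(1)$ whenever the ball of radius $t+2$ around $v$ has at most $L$ nodes, all known, and $|z|\le L$ on its arcs.

At most $2|E|/L^2$ arcs have $|z|>L$. By local convergence, sets of small density have neighborhoods of small density at any fixed radius. Choosing $L$ large and then $\eta$ small, the expected number of exceptional nodes in $H$ is at most $(\varepsilon+o(1))n$.

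On tree components $z=0$, so both $F$ and the clipped output are bounded functions of the rooted component. For each rooted finite tree, the labels of the nodes of that type sum to $o(n)$ w.h.p. Finitely many types cover all but an arbitrarily small density of the nodes outside $H$. These nodes therefore contribute $o(n)$ to both correlations with $\sigma$.

By (3), and Jensen's inequality for the final rounding, the expected overlap is at least $\mathsf{OPT}-3\varepsilon-o(1)$. Rescaling $\varepsilon$ proves the theorem. ∎
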